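# A Square-Root Law for Evidential Probes on Homophilous Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An evidential probe reports the epistemic uncertainty of a frozen graph neural network (GNN) without retraining it. We determine how many labels a probe needs. The graph is arbitrary, each node has one label, and labels are revealed at random. The error of the frozen model has Dirichlet energy at most a known $\delta$. The lower bounds and the comparison with retraining also assume that the model gives two fixed classes probability at least $\tau$ at every node.

Suppose that optimal retraining has worst-case mean squared error $\varepsilon$ with $M$ labels. We construct a probe that estimates the root-mean-square error of the frozen model on any $q$ groups of nodes, with mean squared error $O_\tau(\varepsilon)$, from $\sqrt{qM/\varepsilon}$ labels. With at most $\sqrt{M/\varepsilon}$ labels, every probe has worst-case error $\Omega_\tau(\varepsilon)$. When the groups are themselves homophilous, a semidefinite program gives the minimax error up to a factor depending only on $\tau$.

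The saving does not extend to entropy. For fixed $\varepsilon,\gamma>0$ and large $M$, no method estimates the Shannon aleatoric or epistemic uncertainty to a sufficiently small constant accuracy from $M^{1-\gamma}$ labels. None of these results assumes anything about the degrees, spectrum or eigenvectors of the graph.

## 1 Introduction

A node classifier can be wrong for two reasons. The label may be random given the node, which is *aleatoric* uncertainty. The predicted class probabilities may also differ from the true ones, which is *epistemic* uncertainty. Only the second can be removed by collecting labels and retraining, so one would like to measure it before paying that cost.

Yu et al. (2025) proposed the Evidential Probing Network (EPN) for this purpose. It keeps the probabilities of a pre-trained GNN and learns one scalar, the total evidence, which sets the concentration of a Dirichlet distribution around them. They motivate the design partly by settings with little training data. Their analysis shows that the usual evidential loss can send the evidence to infinity, and that a regularizer detects an out-of-distribution (OOD) class lying midway between two well-separated Gaussian classes. Neither the graph nor the number of labels enters that analysis.

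This leaves the premise of probing open. Can a probe learn the true epistemic error from one label per node? Does it need fewer labels than removing that error would?

We answer both questions for every graph, under a known bound on the Dirichlet energy of the error. Our lower bounds and comparisons also require two classes to have predicted probability bounded away from zero. There are four contributions.

First, we give a probe built from pairs of labels and show that it is minimax optimal up to constants, for every graph and every homophilous grouping of nodes (Theorem 2). Second, we prove the square-root law stated in the abstract, for arbitrary groupings (Theorem 3). Third, we show that higher-order information costs more on every graph. At a small constant accuracy, the $J$-th moment needs $M^{1-1/J-o(1)}$ labels and the Shannon decomposition needs $M^{1-o(1)}$ (Theorem 4). Fourth, we show that estimating the error of each individual node, or locating a left-out class, is as hard as retraining (Theorem 1 and Corollary 2).

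These results support the one-scalar design of EPN. A Dirichlet concentration encodes a second moment, and the second moment is what can be learned at square-root cost.

## 2 Related Work

**Evidential deep learning.** Sensoy et al. (2018) introduced Dirichlet outputs for classification, and Zhao et al. (2020) and Stadler et al. (2021) adapted them to graphs. Bengs et al. (2022) showed that minimizing the usual losses does not give faithful epistemic uncertainty. Meneghini et al. (2026) reach a similar conclusion for graph models. The guarantees of Johnson et al. (2024) and Ahdritz et al. (2024) use several independent labels per input. We use one, and we quantify how far a graph can replace the others.

**Minimax theory on graphs.** Kirichenko and van Zanten (2018) obtain classification rates when the Laplacian has grid-like eigenvalues and uniformly bounded eigenvectors. Green et al. (2021) treat estimation and testing on neighborhood graphs of Euclidean samples. We consider only first-order smoothness, but allow any graph. Our filter extends that of Pinsker (1980). Its design follows Juditsky and Nemirovski (2018), whose linear estimators are optimal up to a logarithmic factor over intersections of ellipsoids in Gaussian noise.

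**Testing versus learning.** Pair statistics and their square-root savings are classical (Ingster and Suslina, 2003). Kong and Valiant (2018) use them to estimate the attainable error of a linear model. Jia and Polyanskiy (2025) discuss the general relation in Gaussian sequence models. It holds for orthosymmetric, quadratically convex sets and fails for some other convex sets. Our parameter set intersects a cube with an ellipsoid having different axes, so it need not be orthosymmetric. Our observations are also single categorical labels.

**Non-quadratic functionals.** Moment-matching lower bounds are due to Lepski et al. (1999), and were developed for entropies by Wu and Yang (2016) and Acharya et al. (2017). They perturb many disjoint regions independently, which a general graph need not permit. We replace this step with a construction that combines two devices from semidefinite programming: tensor powers (Khot and Vishnoi, 2005) and Gaussian arg-max rounding (Frieze and Jerrum, 1997).

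## 3 Preliminary

### 3.1 Problem Formulation

There are $n$ nodes and $C$ classes. The graph is given by a row-stochastic matrix $P$ with zero diagonal. Examples are the random walk on any graph without isolated nodes, attention weights, and a nearest-neighbor graph of frozen representations. For a scalar or vector signal $f$, put

$$
\|f\|_n^2=\frac1n\sum_i\|f_i\|^2,\qquad 
\mathcal E(f)=\frac1n\sum_{i,j}P_{ij}\|f_i-f_j\|^2=\frac1n\operatorname{tr}(f^\top Lf),
$$

where $L=I+\operatorname{diag}(P^\top\mathbf 1)-P-P^\top$. Note that $\operatorname{tr}L=2n$.

The frozen GNN outputs a probability vector $\tilde p_i$ at node $i$. The true probability vector is $p_i$, and the residual is $r_i=p_i-\tilde p_i$. Our homophily assumption is

$$
p\in\Theta=\{p:\ \mathcal E(p-\tilde p)\le\delta\},\qquad \delta\in(0,1]\text{ known}.
$$

If a node is expected to share its label with a fraction $h$ of its neighbors, averaged over nodes, Jensen's inequality gives $\mathcal E(r)\le4(1-h)+2\mathcal E(\tilde p)$.

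The one-hot labels $y_i\sim\mathtt{Cat}(p_i)$ are independent. Each is revealed independently with probability $\rho=m/n$, where $m\in[1,n]$, and $\xi_i$ indicates that $y_i$ is revealed. We call $m$ the number of labels. The graph, features and $\tilde p$ are fixed, so these labels were not used in pre-training.

**Assumption 1.** There is $\tau>0$ such that $\tilde p_{i1},\tilde p_{i2}\ge\tau$ for every $i$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 3.2 Uncertainty Quantification with a Probe

The frozen representation divides the nodes into $q$ cells, for example by predicted class and confidence. The epistemic error of a cell $B$ is

$$
u_B^2=\frac1{|B|}\sum_{i\in B}\|r_i\|^2 .
$$

This is the excess Brier risk of the frozen model on $B$. It also determines the evidence of EPN. The distribution $\mathtt{Dir}((C+e)\tilde p_i)$ has mean squared deviation $(1-\|\tilde p_i\|^2)/(C+e+1)$. Hence an evidence value $e$ reports the true error of $B$ exactly when

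$$
(C+e+1)\,u_B^2=\frac1{|B|}\sum_{i\in B}(1-\|\tilde p_i\|^2).
$$

We compare three minimax risks, each an infimum over all estimators:

$$
\begin{aligned}
\mathcal R_{\rm fit}(m)&=\inf_{\hat p}\sup_{p\in\Theta}\mathbb E\|\hat p-p\|_n^2,\\
\mathcal R_{\rm probe}(m)&=\inf_{\hat u}\sup_{p\in\Theta}\mathbb E\sum_B\frac{|B|}n(\hat u_B-u_B)^2,\\
\mathcal R_{\rm node}(m)&=\inf_{\hat u}\sup_{p\in\Theta}\mathbb E\frac1n\sum_i(\hat u_i-\|r_i\|)^2 .
\end{aligned}
$$

The first covers every form of retraining. By the triangle inequality, it bounds the other two.

The homophily of the cells is measured by the observable quantity $\kappa=\frac1n\sum P_{ij}$, where the sum is over pairs in different cells. For one cell, $\kappa=0$.

## 4 Methodology

### 4.1 Design of the Propagation

Let $\mathcal K=\{K\succeq0:\ K_{ii}\le1\ \forall i,\ \operatorname{tr}(LK)\le n\delta\}$. Define

$$
\begin{aligned}
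\Phi(m)&=\max\{\operatorname{tr}K/n:\ K\in\mathcal K,\ \|K\|\le n/m\},\\
\Psi(m)&=\max\{\operatorname{tr}K/n:\ K\in\mathcal K\text{ block diagonal over cells},\ \|K_{BB}\|_F\le n/m\ \forall B\}.
\end{aligned}
$$

One can view $K$ as the covariance of a bounded, homophilous residual. The operator norm governs whether the residual can be learned, and the Frobenius norm governs whether it can be noticed. The choices $K=\mathbf 1\mathbf 1^\top/m$ and $K=\delta I/2$ give

$$
\Phi(m)\ge\max\{1/m,\ \delta/2\}. \tag{1}
$$

For $v\in\mathbb R_+^n$ and $t\ge0$, let $S$ be the positive semidefinite part of $I-\operatorname{diag}(v)-tL$. Let $S_B$ be the positive semidefinite part of the $B\times B$ submatrix of $I-\operatorname{diag}(v)-tL$. Write $\bar v$ for the mean of $v$. The constraints $K_{ii}\le1$ and $\operatorname{tr}(LK)\le n\delta$ are strict at $K=0$, so Lagrange duality gives

$$
\Phi(m)=\min_{v,t}\Big\{\bar v+t\delta+\frac{\operatorname{tr}S}{m}\Big\},\qquad
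\Psi(m)=\min_{v,t}\Big\{\bar v+t\delta+\frac1m\sum_B\|S_B\|_F\Big\}. \tag{2}
$$

The parameter $t$ sets the range of propagation. The potential $v$ switches propagation off where labels would be too scarce to help. These programs use no labels. By construction,

$$
0\preceq S\preceq I,\qquad (I-S)^2\preceq I-S\preceq\operatorname{diag}(v)+tL, \tag{3}
$$

and the same holds for $S_B$ with the corresponding submatrix.

### 4.2 The Pair Probe

The vectors $W_i=\xi_i(y_i-\tilde p_i)/\rho$ are independent and satisfy

$$
\mathbb EW_i=r_i,\qquad\|r_i\|^2\le2,\qquad\mathbb E\|W_i-r_i\|^2\le2n/m. \tag{4}
$$

A single label cannot estimate $\|r_i\|^2$ without bias, so each node needs a partner. Put $D_k=\sum_iP_{ik}$ and, omitting terms with zero denominator, define

$$
\bar P_{ij}=\mathbb 1\{i\ne j\}\sum_k\frac{P_{ik}P_{jk}}{D_k}+\frac{P_{ij}^2}{D_j}.
$$

This pairs nodes that are adjacent or share a neighbor, without overloading hubs. Given a matrix $A$ whose rows vanish outside $B$, let $A^\circ$ be its diagonal part. The *pair probe* is

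$$
H=A-A^\circ+A^\circ\bar P,\qquad Q_B=\frac1n\sum_{i,j}H_{ij}\langle W_i,W_j\rangle,\qquad\hat u_B=\sqrt{\frac n{|B|}\max(Q_B,0)}.
$$

The matrix $H$ has zero diagonal, so no label is paired with itself. We take $A$ to be $S_B$ in Theorem 2, and the rows of $S$ indexed by $B$ in Theorem 3.

## 5 Theoretical Analysis

All statements hold for every $P$ and every $\delta\in(0,1]$. The proofs are in Appendix A.

**Retraining.** We first establish the benchmark.

**Theorem 1.** For every $\tilde p$ and $m\in[1,n]$, we have $\mathcal R_{\rm node}(m)\le\mathcal R_{\rm fit}(m)\le2\Phi(m)$. Under Assumption 1, $\mathcal R_{\rm node}(m)\gtrsim\tau^2\Phi(m)$.

Learning the size of the error at every node is therefore as hard as correcting it. A probe can save labels only by pooling nodes.

**Probing.** The next result determines what pooling achieves.

**Theorem 2.** Let $m\in[1,n]$. If $\kappa\le\delta$, then for every $\tilde p$ the pair probe achieves

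$$
\mathcal R_{\rm probe}(m)\lesssim\Psi(m)+\delta .
$$

Under Assumption 1, for every choice of cells,

$$
\mathcal R_{\rm probe}(m)\gtrsim\tau^2\,(\Psi(m)+\delta).
$$

The term $\delta$ remains even when all labels are revealed. It is the price of having one label per node. Up to constants, the non-identifiability of epistemic uncertainty equals the homophily budget.

**The square-root law.** The programs can be eliminated from the comparison.

**Theorem 3.** Suppose Assumption 1 holds. Let $m,M\in[1,n]$ and $\varepsilon=\mathcal R_{\rm fit}(M)$. For every division of the nodes into $q$ cells:

1. If $m\ge\sqrt{qM/\varepsilon}$, then $\mathcal R_{\rm probe}(m)\lesssim\tau^{-2}\varepsilon$.
2. If $m\le\sqrt{M/\varepsilon}$, then $\mathcal R_{\rm probe}(m)\gtrsim\tau^2\varepsilon$.

For bounded $q$, the two statements match on every graph. Section 6 shows that the factor $\sqrt q$ is needed in general.

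**Beyond the second moment.** Let $w=(1,-1,0,\dots,0)$. Consider a real functional $\Lambda(p)=\frac1n\sum_i\varphi_i(p_i)$. Call it *of order $J$, with constants $b_0,b_1>0$*, if each map $s\mapsto\varphi_i(\tilde p_i+sw)$ satisfies two conditions:

- Its derivatives of orders $1,\dots,J+1$ are bounded in absolute value by $b_1$ on $[-\tau/2,\tau/2]$.
- Its $J$-th derivative at $0$ is at least $b_0$.

An example is the moment $\frac1n\sum_ir_{i1}^J$.

**Theorem 4.** Fix $\varepsilon,\gamma\in(0,1)$, an integer $J\ge3$, and $\tau,b_0,b_1>0$. There are $c>0$ and $M_0$, depending only on these parameters, with the following property. Suppose Assumption 1 holds, $\Lambda$ is of order $J$ with constants $b_0,b_1$, and $\mathcal R_{\rm fit}(M)\ge\varepsilon$ for some $M\in[M_0,n]$. Then for $1\le m\le M^{1-1/J-\gamma}$,

$$
\inf_{\hat\Lambda}\sup_{p\in\Theta}\mathbb E|\hat\Lambda-\Lambda(p)|\ge c .
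$$

The proof turns the hard covariance for retraining into two distributions of homophilous residuals. They give the same label distribution on any $J-1$ nodes, yet they have different $J$-th moments.

**Corollary 1.** In the setting of Theorem 4:

1. For the mean Shannon entropy of $p_i$, the lower bound holds for all $1\le m\le M^{1-\gamma}$, with $c$ and $M_0$ depending only on $\varepsilon,\gamma,\tau$. If all entries of $\tilde p$ are positive, the same is true of $\frac1n\sum_i\mathrm{KL}(p_i\|\tilde p_i)$.
2. Let $C=2$. Let $\varphi$ be continuous on $[0,1]$, four times continuously differentiable on $(0,1)$, and not a polynomial of degree at most two. For some constant prediction $\tilde p$, the lower bound holds for $\frac1n\sum_i\varphi(p_{i1})$ and all $1\le m\le M^{2/3-\gamma}$.

The accuracy $c$ may be much smaller than $\varepsilon$. Theorems 3 and 4 thus give a strict separation when constant changes in accuracy change the cost of retraining only by constant factors, as in the first example of Section 6.

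**Left-out classes.** Suppose node $i$ is OOD with probability $o_i$, independently of the other nodes, where $\mathcal E(o)\le\delta$. OOD nodes are never labeled. Any other node has a label drawn from $\tilde p_i$, revealed with probability $\rho$.

**Corollary 2.**

1. If $\rho=m/n$ is known, the minimax risk for estimating $o$ in $\|\cdot\|_n^2$ is $\asymp\Phi(m)$. It is attained by $\hat o=S(\mathbf 1-\xi/\rho)$.
2. Suppose $o\in\{0,1\}^n$, at most half of the nodes are OOD, and only the bound $\rho\ge m/n$ is known. Then the OOD fraction can be estimated within $O(\sqrt{\Psi(m)+\delta})$ with probability $0.9$, where $\Psi$ is computed for one cell.

## 6 Examples

**Clusters.** Take $N$ disjoint cliques of equal size at least two, with each cell a union of $N/q$ cliques. For lower bounds, let $K$ be a multiple of the projection onto the kernel of $L$, and use (1). For upper bounds, use $(v,t)=(0,1)$ or $(\mathbf 1,0)$ in (2). This gives

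$$
\Phi(m)\asymp\delta+\min\{1,N/m\},\qquad\Psi(m)+\delta\asymp\delta+\min\{1,\sqrt{qN}/m\}.
$$

Fix $\tau$ and a small constant accuracy, and let $\delta$ be small and the cliques large. Retraining then needs order $N$ labels and probing needs order $\sqrt{qN}$. The Shannon decomposition needs $N^{1-\gamma}$ once the accuracy is small enough in terms of $\gamma$. By Corollary 1, among smooth measures of binary uncertainty only the quadratic ones can be learned at square-root cost for every frozen model.

**An uneven graph.** Take one clique on $(1-\eta)n$ nodes, together with $\eta n/2$ disjoint edges, and use one cell. With $v$ the indicator of the small components and $t=1$, we get $\Psi(m)\le\eta+\delta+1/m$. With $v=0$, the matrix $S$ fixes the kernel of $L$, and the objective for $\Psi$ is at least $\sqrt{\eta n/2}/m$. Omitting the potential can therefore lose a polynomial factor in (2).

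## 7 Conclusion

On any graph, under a Dirichlet energy bound and Assumption 1, a probe with boundedly many outputs needs the square root of the labels that retraining needs, at constant accuracy. Nodewise uncertainty and the Shannon decomposition do not share this saving.

The results are informative when $\delta$ is small, and the probe takes $\delta$ as an input. The lower bounds weaken as $\tau\to0$. We do not know whether the exponent $1-1/J$ in Theorem 4 is attainable on every graph.

## Appendix A: Theoretical Analysis

**Standard facts.** Let $g,\hat g$ be independent $\mathcal N(0,K)$ vectors, and let $F$ be $\ell$-Lipschitz.

- **(F1)** $\mathbb Ee^{F(g)-\mathbb EF(g)}\le e^{\ell^2\|K\|/2}$ and $\operatorname{Var}F(g)\le\ell^2\|K\|$ (Boucheron et al., 2013).
- **(F2)** If $F$ is also smooth, then $\mathbb Ee^{F(g)-\mathbb EF(g)}\le\mathbb Ee^{\frac\pi2\langle\nabla F(g),\hat g\rangle}$ (the Maurey–Pisier inequality; Pisier, 1986).
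- **(F3)** For probability laws $\mu,\nu$, we have $\mathbb E_\mu U\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^U$ (Boucheron et al., 2013).
- **(F4)** For $K,K'\succeq0$, we have $\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

**Perturbations.** Under Assumption 1, each $f\in[-\tau,\tau]^n$ defines valid probabilities $p_i=\tilde p_i+f_iw$, with $\mathcal E(r)=2\mathcal E(f)$. Let $\mathbb P_f$ be the law of the data. Put $\iota_i=1/\tilde p_{i1}+1/\tilde p_{i2}\le2/\tau$. Computing one node at a time, and bounding KL divergence by $\chi^2$ divergence, gives

$$
\mathbb E_0\Big[\frac{d\mathbb P_f}{d\mathbb P_0}\frac{d\mathbb P_{f'}}{d\mathbb P_0}\Big]=\prod_i(1+\rho\iota_if_if_i'),\qquad\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\frac{2\rho}\tau\|f\|^2. \tag{5}
$$

In A.1 and A.2 we set $a=c_0\tau$, where $c_0>0$ is a sufficiently small universal constant.

### A.1 Theorem 1

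*Upper bound.* Take $(v,t)$ optimal for $\Phi(m)$ and put $\hat p=\tilde p+SW$. By (3) and (4), the squared bias satisfies

$$
\|(I-S)r\|_n^2\le2\bar v+t\delta. \tag{6}
$$

The variance is at most $2\|S\|_F^2/m\le2\operatorname{tr}S/m$. Their sum is at most $2\Phi(m)$.

*Lower bound.* Let $K$ attain $\Phi(m)$ and put $k=\operatorname{tr}K$. Then $\|K\|\le1/\rho$, and $k\ge1/\rho$ by (1). Draw $g\sim\mathcal N(0,K)$ and set $f_i=a\sin g_i$. Since sine is 1-Lipschitz, $\mathbb E\mathcal E(r)\le2a^2\delta$. Thus $G=\{p\in\Theta\}$ has probability at least $1-2a^2\ge1/2$.

Let $\phi$ be $\sin$ or $|\sin|$, and put $Z_i=\phi(g_i)-\mathbb E\phi(g_i)$. For standard normal $\zeta$, the function $s\mapsto s^{-2}\operatorname{Var}\phi(s\zeta)$ is continuous and positive on $(0,1]$, with a positive limit at zero. Hence $\mathbb E\|Z\|^2\gtrsim k$. Minkowski's inequality gives $\mathbb E\|Z\|^4\lesssim k^2$.

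Let $\mu$ be the joint law of $g$ and the data, conditioned on $G$. By Cauchy–Schwarz,

$$
\mathbb E_\mu\|Z\|^2\ge\mathbb E\|Z\|^2-\sqrt{2a^2\,\mathbb E\|Z\|^4}\gtrsim k .
$$

Let $\nu=\mathcal N(0,K)\otimes\mathbb P_0$. By (5),

$$
\mathrm{KL}(\mu\|\nu)\le\log\frac1{\Pr(G)}+\frac{2\rho}\tau\mathbb E_\mu\|f\|^2\le4a^2+\frac{4\rho a^2k}\tau .
$$

For any estimator $\hat Z$, put

$$
U=\rho\langle\hat Z,Z\rangle-\tfrac\rho2\|\hat Z\|^2=\tfrac\rho2\big(\|Z\|^2-\|\hat Z-Z\|^2\big).
$$

Under $\nu$, the estimator is independent of $g$. Applying (F1) conditionally on $\hat Z$ gives $\mathbb E_\nu e^U\le1$. Now (F3) yields

$$
\mathbb E_\mu\|\hat Z-Z\|^2\ge\mathbb E_\mu\|Z\|^2-\frac{8a^2}\rho-\frac{8a^2k}\tau\gtrsim k. \tag{7}
$$

Since $\|r_i\|=\sqrt2a|\sin g_i|$, the choice $\phi=|\sin|$ gives $\mathcal R_{\rm node}(m)\gtrsim a^2k/n=a^2\Phi(m)$. ∎

### A.2 Theorem 2

Write $T_B=\frac1n\sum_{i\in B}\|r_i\|^2$ and $\hat s_B=\sqrt{|B|/n}\,\hat u_B$. The loss is then $\sum_B(\hat s_B-\sqrt{T_B})^2$. We use three lemmas, which are proved after the theorem.

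**Lemma 1.** The matrix $\bar P$ is nonnegative, with zero diagonal, row sums one, and column sums at most two. The quantities $\delta_B=\frac1n\sum_{i\in B}\sum_j\bar P_{ij}\|r_i-r_j\|^2$ satisfy $\sum_B\delta_B\le3\mathcal E(r)$.

**Lemma 2.** Let $W_i$ be any independent vectors satisfying (4), with $m\le n$. Suppose $\|A\|\le1$ and the rows of $A$ vanish outside $B$. Put $\beta_B=\frac1n\sum_{i\in B}\|r_i-(Ar)_i\|^2$. Then the pair probe satisfies

$$
\mathbb E(\hat s_B-\sqrt{T_B})^2\lesssim\beta_B+\delta_B+\frac{1+\|A\|_F}m .
$$

**Lemma 3.** Let $g,g'$ be independent $\mathcal N(0,K)$ vectors. If $|d_i|\le\lambda$ for all $i$ and $\lambda\|K\|_F\le1/4$, then

$$
\mathbb E\exp\Big(\sum_id_i\sin g_i\sin g_i'\Big)\le\exp(7\lambda^2\|K\|_F^2).
$$

*Upper bound.* Take $(v,t)$ optimal for $\Psi(m)$. Let $r_B$ be the restriction of $r$ to $B$, and put $\beta_B'=\frac1n\operatorname{tr}(r_B^\top(I-S_B)r_B)$.

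If $\|S_B\|_F\ge1/2$, take $A=S_B$, padded with zeros. Then $\beta_B\le\beta_B'$, and Lemma 2 bounds the error by a constant times $\beta_B'+\delta_B+\|S_B\|_F/m$. Otherwise take $A=0$. The error is then $T_B$, which is at most $2\beta_B'$ because $S_B\preceq I/2$.

A pair of nodes in different cells contributes at most $4P_{ij}/n$ to $\sum_B\mathcal E(r\mathbb 1_B)$. Hence (3) gives

$$
\sum_B\beta_B'\le2\bar v+t\sum_B\mathcal E(r\mathbb 1_B)\le2\bar v+t(\delta+4\kappa)\le2\bar v+5t\delta .
$$

Summing over cells and using Lemma 1 and (2) proves the bound.

*Lower bound of order $\tau^2\delta$.* Let $f_i=\pm a\sqrt\delta$ with independent uniform signs. Then $\mathcal E(r)\le8a^2\delta\le\delta$, and $u_B=a\sqrt{2\delta}$ in every cell. Each node has one label, so the marginal law of the data is exactly $\mathbb P_0$, under which $u_B=0$. The risk is therefore at least $a^2\delta/2$.

*Lower bound of order $\tau^2\Psi(m)$.* Let $K$ attain $\Psi(m)$. Draw $g\sim\mathcal N(0,K)$ and independent fair bits $\sigma_B$, and set $f_i=a\sigma_B\sin g_i$ for $i\in B$. Different cells are independent.

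For $i,j$ in one cell, $|f_i-f_j|\le a|g_i-g_j|$. For $i,j$ in different cells,

$$
\mathbb E(f_i-f_j)^2\le a^2(K_{ii}+K_{jj})=a^2\mathbb E(g_i-g_j)^2 .
$$

Hence $\mathbb E\mathcal E(r)\le2a^2\delta$, and $\Pr(p\notin\Theta)\le2a^2\le1/600$.

Fix $B$, and let $\mu_0,\mu_1$ be the laws of the data given $\sigma_B=0,1$. They differ only in cell $B$. Apply (5) and Lemma 3 to that cell, with $\lambda=2\rho a^2/\tau$ and $\|K_{BB}\|_F\le1/\rho$. This gives

$$
1+\chi^2(\mu_1\|\mu_0)\le\mathbb E\exp\Big(\rho a^2\sum_{i\in B}\iota_i\sin g_i\sin g_i'\Big)\le e^{28a^4/\tau^2}.
$$

Thus $\mathrm{TV}(\mu_0,\mu_1)\le1/150$.

Put $k_B=\operatorname{tr}K_{BB}$ and $X_B=\sum_{i\in B}\sin^2g_i$. Since $\mathbb E\sin^2g_i=(1-e^{-2K_{ii}})/2\ge2K_{ii}/5$, we have $\mathbb EX_B\ge2k_B/5$. Also $\mathbb EX_B^2\le3k_B^2$. The Paley–Zygmund inequality gives $\Pr(X_B\ge k_B/5)\ge1/75$.

Let $d_B=2a^2k_B/(5n)$. If $\sigma_B=0$, then $T_B=0$. If $\sigma_B=1$ and $X_B\ge k_B/5$, then $T_B\ge d_B$. For any estimator, consider the event $E=\{\hat s_B\ge\sqrt{d_B}/2\}$. Then

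$$
\Pr\big((\hat s_B-\sqrt{T_B})^2\ge d_B/4\big)\ge\tfrac12\big(\mu_0(E)+\tfrac1{75}-\mu_1(E)\big)\ge\tfrac1{300}.
$$

Intersecting with $\{p\in\Theta\}$ leaves probability at least $1/600$. The worst-case risk is thus at least $\sum_Bd_B/2400\gtrsim a^2\Psi(m)$. ∎

*Proof of Lemma 1.* The diagonal vanishes because $P_{ii}=0$. Row $i$ sums to

$$
\sum_k\frac{P_{ik}(D_k-P_{ik})}{D_k}+\sum_k\frac{P_{ik}^2}{D_k}=1 .
$$

The first term of $\bar P$ is symmetric, so its column sums are at most one. The second has column sums $\sum_iP_{ij}^2/D_j\le1$.

For two independent draws $i,j$ from the law $P_{\cdot k}/D_k$, we have $\mathbb E\|r_i-r_j\|^2\le2\mathbb E\|r_i-r_k\|^2$. So the first term contributes at most $2\mathcal E(r)$ to $\sum_B\delta_B$. The second term is entrywise at most $P$ and contributes at most $\mathcal E(r)$. ∎

*Proof of Lemma 2.* Drop the subscript $B$. Since $H$ has zero diagonal, $\mathbb EQ=\frac1n\sum_{i\in B}\langle r_i,(Hr)_i\rangle$. Moreover,

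$$
(Hr)_i-r_i=\big((Ar)_i-r_i\big)+A_{ii}\big((\bar Pr)_i-r_i\big).
$$

Cauchy–Schwarz and Jensen's inequality give $|\mathbb EQ-T|\le\sqrt T(\sqrt\beta+\sqrt{\delta_B})$.

Let $H^s=(H+H^\top)/2$. The parts of $Q-\mathbb EQ$ that are linear and quadratic in $W-r$ are orthogonal. By (4),

$$
\operatorname{Var}Q\le\frac{8\|H^sr\|_F^2}{nm}+\frac{8\|H\|_F^2}{m^2}.
$$

We have $\|H\|_F\le2\|A\|_F$. We also have $\|Ar\|_F\le\sqrt{nT}+\sqrt{n\beta}$ and $\|A^\top r\|_F\le\sqrt{nT}$. Lemma 1 gives $\|\bar P\|\le\sqrt2$, so each of $A^\circ r$, $A^\circ\bar Pr$ and $\bar P^\top A^\circ r$ has Frobenius norm at most $2\|A\|_F$. Using $m\le n$,

$$
\operatorname{Var}Q\lesssim\frac{T+\beta}m+\frac{\|A\|_F^2}{m^2}.
$$

With $x=\beta+\delta_B+(1+\|A\|_F)/m$, it follows that $\mathbb E(Q-T)^2\lesssim Tx+x^2$. Finally,

$$
(\hat s-\sqrt T)^2\le\min\{|Q-T|,\ (Q-T)^2/T\}.
$$

Use the first bound when $T<x$ and the second when $T\ge x$. ∎

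*Proof of Lemma 3.* Each $\sin g_i$ has mean zero. Apply (F2) first in $g$ and then in $g'$, each time conditionally on the other variables. The expectation is at most

$$
\mathbb E\exp(\hat g^\top\Delta\hat g'),\qquad\Delta=\tfrac{\pi^2}4\operatorname{diag}(d_i\cos g_i\cos g_i'),
$$

where $\hat g,\hat g'$ are further independent copies. Condition on $\Delta$. The singular values $s_l$ of $K^{1/2}\Delta K^{1/2}$ satisfy

$$
\sum_ls_l^2=\sum_{i,j}\Delta_{ii}\Delta_{jj}K_{ij}^2\le7\lambda^2\|K\|_F^2\le\tfrac12 .
$$

The conditional expectation is $\prod_l(1-s_l^2)^{-1/2}\le\exp(\sum_ls_l^2)$. ∎

### A.3 Theorem 3

Put $\bar\varepsilon=\Phi(M)$. Theorem 1 gives $\varepsilon/2\le\bar\varepsilon\lesssim\tau^{-2}\varepsilon$.

*Part 1.* We have $m\ge\sqrt{qM/(2\bar\varepsilon)}$. If $q>2\bar\varepsilon M$, then $m>M$, so $\mathcal R_{\rm probe}(m)\le2\Phi(m)\le2\bar\varepsilon$.

Otherwise, take $S$ optimal for $\Phi(M)$, and let $A_B$ consist of its rows indexed by $B$, with the other rows set to zero. By (6), $\sum_B\beta_B\le2\bar\varepsilon$. Also,

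$$
\sum_B\|A_B\|_F\le\sqrt q\,\|S\|_F\le\sqrt{q\operatorname{tr}S}\le\sqrt{qM\bar\varepsilon}.
$$

Lemmas 1 and 2 give

$$
\mathcal R_{\rm probe}(m)\lesssim\bar\varepsilon+\delta+\frac qm+\frac{\sqrt{qM\bar\varepsilon}}m\lesssim\bar\varepsilon .
$$

The last step uses (1) and $q/m\le\sqrt{2\bar\varepsilon q/M}\le2\bar\varepsilon$.

*Part 2.* From any probe, form $(\sum_B\hat s_B^2)^{1/2}$. This estimates $\|r\|_n$ with no larger loss, so it suffices to treat one cell. Scale down a maximizer for $\Phi(M)$ until $\operatorname{tr}K=n\varepsilon/2$. Then

$$
\|K\|_F^2\le\|K\|\operatorname{tr}K\le\frac{n^2\varepsilon}{2M}\le\frac{n^2}{m^2}.
$$

Hence $\Psi(m)\ge\varepsilon/2$, and Theorem 2 applies. ∎

### A.4 Theorem 4

*Step 1: remove weak correlations.* Let $K^0$ attain $\Phi(M)$. By Theorem 1, $\operatorname{tr}K^0\ge n\varepsilon/2$. Put $h=\lceil24/\gamma\rceil$ and define $K_{ij}=(K^0_{ij})^h$.

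Write $K^0$ as the Gram matrix of vectors $x_i$ of norm at most one. Then $K$ is the Gram matrix of the tensors $x_i^{\otimes h}$, and telescoping gives $\|x_i^{\otimes h}-x_j^{\otimes h}\|\le h\|x_i-x_j\|$. Together with the Schur product theorem applied to $(n/M)I-K^0$, this yields

$$
K\succeq0,\qquad K_{ii}\le1,\qquad\operatorname{tr}(LK)\le h^2n\delta,\qquad\|K\|\le n/M .
$$

Call distinct nodes *linked* if $|K^0_{ij}|>\theta=M^{-\gamma/4}$. Since $\sum_j(K^0_{ij})^2\le\|K^0\|K^0_{ii}\le n/M$, each node has at most $d=n/(M\theta^2)$ links. Distinct unlinked nodes satisfy $|K_{ij}|\le M^{-6}$.

*Step 2: construct two priors.* For $\sigma\in\{0,1\}$ and $l=1,\dots,J$, let $a_l^\sigma=\cos((2l+\sigma)\pi/J)$. Put $\mu_k^\sigma=\frac1J\sum_l(a_l^\sigma)^k$. Expanding the cosine in exponentials gives

$$
\mu_k^\sigma=2^{-k}\sum_{j:\ J\mid2j-k}\binom kj(-1)^{\sigma(2j-k)/J}.
$$

Therefore

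$$
\mu_k^0=\mu_k^1\quad(k<J),\qquad\mu_J^0-\mu_J^1=2^{2-J}. \tag{8}
$$

For $z\in\mathbb R^J$, define

$$
\psi_l(z)=\min\Big\{1,\big(z_l-\max_{k\ne l}z_k\big)_+\Big\},\qquad\omega=\sum_l\psi_l,\qquad F_\sigma=\sum_la_l^\sigma\psi_l .
$$

At most one $\psi_l$ is nonzero at any point. Thus $|F_\sigma|\le1$, and $F_\sigma$ is piecewise linear and $\sqrt2$-Lipschitz.

Draw $J$ independent $\mathcal N(0,K)$ vectors, and let $g_i\in\mathbb R^J$ collect their values at node $i$. Prior $\sigma$ sets $f_i=\alpha F_\sigma(g_i)$, where $\alpha\le\tau/2$ is a small constant chosen below. We have $\mathbb E\mathcal E(r)\le4\alpha^2Jh^2\delta$. For small $\alpha$, each prior therefore gives $\Theta$ probability at least $19/20$.

*Step 3: the functional separates the priors.* The coordinates of $g_i$ are exchangeable, so $\mathbb EF_\sigma(g_i)^k=\mu_k^\sigma\,\mathbb E\omega(g_i)^k$ for $k\ge1$.

Let $\omega_J=\mathbb E\omega(\zeta)^J>0$ for $\zeta\sim\mathcal N(0,I_J)$. Since $\omega(sz)\ge s\omega(z)$ for $s\in[0,1]$, Jensen's inequality gives

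$$
\frac1n\sum_i\mathbb E\omega(g_i)^J\ge\frac{\omega_J}n\sum_i(K^0_{ii})^{hJ/2}\ge\omega_J(\varepsilon/2)^{hJ/2}.
$$

Expand $\Lambda$ by Taylor's theorem. By (8), the terms of degree below $J$ have equal expectations under the two priors. Hence

$$
\mathbb E^0\Lambda-\mathbb E^1\Lambda\ge\frac{b_0\alpha^J}{J!}\,2^{2-J}\omega_J(\varepsilon/2)^{hJ/2}-\frac{2b_1\alpha^{J+1}}{(J+1)!}=:\Gamma .
$$

Fix $\alpha$ small enough that $\Gamma>0$. Both $\alpha$ and $\Gamma$ depend only on the parameters in the theorem.

As a function of the Gaussian variables, $\Lambda$ is $\sqrt{2/n}\,\alpha b_1$-Lipschitz. By (F1), its variance under either prior is at most $2\alpha^2b_1^2/M$.

*Step 4: the labels do not separate the priors.* Let $U$ be the set of labeled nodes, which is independent of the priors. Markov's inequality gives $\Pr(|U|>M)\le M^{-\gamma}$.

There are at most $(J-1)!\,nd^{J-1}$ sets of $J$ nodes connected by links, because such a set can be grown one linked node at a time. The probability that $U$ contains one is at most

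$$
(J-1)!\,nd^{J-1}\rho^J=\frac{(J-1)!\,m^J}{M^{J-1}\theta^{2(J-1)}}\le(J-1)!\,M^{-\gamma J/2}.
$$

Condition on a set $U$ with $|U|\le M$ whose linked components each have at most $J-1$ nodes. Let $K'$ be obtained from $K_{UU}$ by setting entries between different components to zero. Then $K'\succeq0$ and $\|K_{UU}-K'\|\le M^{-5}$.

Generate the fields with covariances $K_{UU}$ and $K'$ from the same standard normal variables. By (F4), they satisfy $\mathbb E\|g_i-g_i'\|\le\sqrt J\,M^{-5/2}$. Under either prior, replacing $K_{UU}$ by $K'$ therefore changes the law of the labels in total variation by at most

$$
\sum_{i\in U}\mathbb E|f_i-f_i'|\le\sqrt{2J}\,M^{-3/2}.
$$

Under $K'$, the components are independent. On one component, the probability of a pattern of classes $(c_i)$ is

$$
\mathbb E\prod_i\Big(\tilde p_{ic_i}+\alpha w_{c_i}\sum_la_l\psi_l(g_i')\Big),
$$

evaluated at $a=a^\sigma$. This is a polynomial in $(a_1,\dots,a_J)$ of degree at most $J-1$. It is symmetric, because permuting the coefficients has the same effect as permuting the $J$ independent fields. By Newton's identities, it depends only on the first $J-1$ power sums. By (8), it is the same for both priors.

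The total variation distance between the two laws of the data thus tends to zero as $M\to\infty$, uniformly in the graph, $\delta$ and $\tilde p$.

*Step 5: conclusion.* Given $\hat\Lambda$, guess $\sigma$ by comparing $\hat\Lambda$ with the midpoint of the two prior means. Consider the event that the guess is wrong, $p\in\Theta$, and $|\Lambda-\mathbb E^\sigma\Lambda|\le\Gamma/4$. On this event, $|\hat\Lambda-\Lambda|\ge\Gamma/4$.

By Steps 2–4 and Chebyshev's inequality, its probabilities under the two priors sum to at least $9/10-o(1)$. This exceeds $1/2$ for $M\ge M_0$. The worst-case risk is then at least $\Gamma/16$. ∎

### A.5 Corollaries

*Corollary 1.* Along the line $\tilde p_i+sw$, both the negative entropy and $\mathrm{KL}(\cdot\|\tilde p_i)$ have $k$-th derivative

$$
(k-2)!\,\big[(-1)^k(\tilde p_{i1}+s)^{1-k}+(\tilde p_{i2}-s)^{1-k}\big],\qquad k\ge2 .
$$

Their first derivatives are bounded in terms of $\tau$ for $|s|\le\tau/2$. Both functionals are therefore of order $J$ for every even $J$. For part 1, apply Theorem 4 with an even $J\ge\max\{4,2/\gamma\}$ and with $\gamma/2$ in place of $\gamma$.

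For part 2, choose $x\in(0,1)$ with $\varphi'''(x)\ne0$, and set $\tilde p_i=(x,1-x)$. Apply Theorem 4 with $J=3$ to $\varphi$ or $-\varphi$. ∎

*Corollary 2.* In part 1, the variables $1-\xi_i/\rho$ are independent, with means $o_i$ and variances at most $1/\rho$. The upper bound of A.1 applies unchanged.

For the lower bound, take $o_i=1/2+f_i$. Given $\xi$, the revealed classes carry no information about $f$. The divergence between Bernoulli laws with means $\rho(1/2-f_i)$ and $\rho/2$ is at most $4\rho f_i^2$. So the KL bound in (5) holds with $\tau=1/2$, and (7) with $\phi=\sin$ gives the result.

In part 2, the variables $W_i=\xi_i/\rho$ satisfy (4) with $r=\mathbf 1-o$. Both the mean of $r$ and $T=\|r\|_n^2$ equal the in-distribution fraction, so $T\ge1/2$. Let $Q$ be the one-cell pair statistic, and let $\bar W$ be the mean of $W$. The ratio $\bar W^2/Q$ does not depend on $\rho$, so it can be computed from the data.

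Put $\eta=\Psi(m)+\delta$. The choice $K=\mathbf 1\mathbf 1^\top/m$ shows that $\eta\ge1/m$. The upper bound in A.2 and Markov's inequality give, with probability $0.9$,

$$
\big|\sqrt{\max(Q,0)}-\sqrt T\big|+|\bar W-T|\lesssim\sqrt\eta .
$$

If $\eta$ is below a small universal constant, then on this event $Q>0$ and $|\bar W^2/Q-T|\lesssim\sqrt\eta$. So $1-\bar W^2/Q$ is the required estimate. For larger $\eta$, any estimate in $[0,1]$ suffices. ∎
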